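# Randomized CGLS can diverge on rank-deficient problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Cai, Han and Xie proved that the residuals of their randomized conjugate gradient least squares (RCGLS) method converge linearly in expectation for matrices of any rank. We show that this guarantee cannot be extended to the iterates, although the iterates of CGLS and of randomized coordinate descent do converge. Our examples are consistent systems with integer matrices, solved in exact arithmetic. For one $7\times9$ matrix and every $\beta\ge1$, we give a mixture of coordinate blocks and Gaussian sketches under which, almost surely, the largest norm among the first $k$ iterates eventually exceeds $\exp(k^\beta)$. For partition sampling on a sparse $4N\times7N$ matrix with nonzero singular values in $[1,33]$ and $N$ large, the norm is at least $2^{N/10}$ from step $6N^2$ on, with probability at least $1-e^{-cN}$. For uniform sampling with any block size $q\ge2$, we give a matrix on which every positive moment of the norm grows doubly exponentially, the fastest order possible for rational data. Under a moment condition on the sketches, a simple restart test restores convergence.

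## 1. Introduction

Consider the linear least-squares problem
$$
\min_{x\in\mathbb R^d}\ \tfrac12\|Ax-b\|^2,\qquad A\in\mathbb R^{n\times d},\quad b\in\mathbb R^n. \tag{1}
$$
The RCGLS method of Zeng, Cai, Han and Xie [12] replaces the gradient in CGLS [4] by a sketched gradient. The sketching matrices $S_k$ are drawn independently from a distribution $\mathcal D$ with $\mathbb E[SS^\top]\succ0$. Theorem 2.4 of [12] implies that, for any solution $x^*$ of (1),
$$
\mathbb E\|A(x^k-x^*)\|^2\le\rho^k\|A(x^0-x^*)\|^2, \tag{2}
$$
where $\rho=1-\sigma_{\min}^2(AM^{1/2})<1$ and $M=\mathbb E[SS^\top/\|AS\|^2]$.

If $A$ has dependent columns, (2) does not control the component of $x^k$ in $\operatorname{Null}(A)$. For the two methods that RCGLS combines, this does no harm. CGLS never changes that component, and the steps of randomized coordinate descent (RCD) are summable. It is therefore natural to expect that RCGLS also converges to some least-squares solution, as stated in [12, Section 6].

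We show that the sequence $x^k$ need not converge. Its distance to the solution set tends to zero, but it can move along that set faster than exponentially.

### 1.1. Our contributions

All results concern exact arithmetic, with no stopping rule. The examples start from $x^0=0$.

1. **Almost sure divergence.** For a fixed $7\times9$ matrix, almost every $b$, and every $\beta\ge1$, there is a distribution with $\mathbb E[SS^\top]\succ0$ under which almost surely $\max_{i\le k}\|x^i\|\ge\exp(k^\beta)$ for all large $k$ (Theorem 3.1). The distribution is designed for this purpose and has a Gaussian component.

2. **Growth under standard sampling.** With partition sampling on a family of sparse, well-conditioned $4N\times7N$ matrices, the norm grows exponentially in the number of epochs, with high probability, for about $N$ epochs (Theorem 4.1). With uniform sampling of $q\ge2$ coordinates, all positive moments can grow doubly exponentially, and this order is sharp for rational data (Theorem 4.3). With single coordinates, the second moment can grow exponentially (Proposition 4.4).

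3. **A remedy.** We discard the previous direction whenever the new one is too close to $\operatorname{Null}(A)$. Under a moment condition that holds in all our examples, this preserves (2) and makes the iterates converge (Proposition 5.1). The same result covers the method without conjugation, so conjugation is what causes the divergence.

### 1.2. Related work

#### 1.2.1. Rank-deficient problems

Convergence of the CGLS iterates for matrices of any rank goes back to Kammerer and Nashed [6]; see also [3, 5]. Leventhal and Lewis [8] proved linear convergence of the RCD objective without a rank assumption. Ma, Needell and Ramdas [10] observed that RCD accumulates a null-space component and so misses the minimum-norm solution. This is the closest earlier observation that we know, but it does not involve unbounded iterates. Kaczmarz-type momentum methods [9, 13] remain in $x^0+\operatorname{Range}(A^\top)$, so the question does not arise for them.

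#### 1.2.2. Variable preconditioning

RCGLS is a flexible conjugate gradient method [2, 11] with the semidefinite preconditioners $S_kS_k^\top$. Knyazev and Lashuk [7] showed, for positive definite systems, that adversarially chosen preconditioners can slow such methods to the rate of steepest descent. Here the sketches are independent of the iterates, and the failure is one of boundedness. We use two known ingredients: the local optimality of flexible CG [2, 7] and the zigzag of steepest descent in a plane [1].

### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, and $A\oplus B$ for a block diagonal matrix. The columns of $A$ indexed by $J$ form $A_{:,J}$, and $\sigma_{\min}$ is the smallest nonzero singular value. As in [12], $0/0=0$. A sketch with fewer than $q$ columns may be padded with zero columns.

### 1.4. Organization

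Section 2 describes the mechanism behind the examples. Section 3 proves almost sure divergence, and Section 4 treats the standard sampling strategies. Section 5 gives the restart test, and Section 6 states what remains open.

## 2. Large steps in the null space

### 2.1. The RCGLS method

Let $r^k=b-Ax^k$, $p^{-1}=0$ and $v^{-1}=0$. Step $k$ of [12, Algorithm 1] is
$$
\begin{aligned}
z^k&=S_kS_k^\top A^\top r^k,&
p^k&=z^k-\frac{\langle Az^k,v^{k-1}\rangle}{\|v^{k-1}\|^2}\,p^{k-1},\\
v^k&=Ap^k,&
x^{k+1}&=x^k+\frac{\langle r^k,Az^k\rangle}{\|v^k\|^2}\,p^k .
\end{aligned} \tag{3}
$$
We call step $k$ *plain* if $p^k=z^k$, which holds whenever $Az^k\perp v^{k-1}$. The method that takes only plain steps is the generalized RCD (GRCD) method of [12, Remark 2.6].

Part (i) of the next lemma is the usual local optimality property; see [7, Lemma 3.3].

**Lemma 2.1.** *For every $k\ge0$:*

*(i) $r^{k+1}$ is the orthogonal projection of $r^k$ onto $\{Az^k,v^{k-1}\}^\perp$.*

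*(ii) If $z^k=0$, then $x^{k+1}=x^k$ and step $k+1$ is plain.*

*(iii) If $z^k=\langle A_{:,j},r^k\rangle e_j$, then $x^{k+1}-x^k\in\operatorname{span}\{e_j,p^{k-1}\}$, and $r^{k+1}$ is orthogonal to $A_{:,j}$ and $v^{k-1}$.*

*Proof.* Assume inductively that $r^k\perp v^{k-1}$. Then $\langle r^k,Az^k\rangle=\langle r^k,v^k\rangle$, so the step subtracts from $r^k$ its projection on $v^k$. The vectors $v^k,v^{k-1}$ are orthogonal and span the same space as $Az^k,v^{k-1}$. This proves (i) and $r^{k+1}\perp v^k$.

If $z^k=0$, then $p^k=0$, which gives (ii). Part (iii) follows from (i) when $z^k\ne0$. When $z^k=0$, the vector $r^{k+1}=r^k$ already has both orthogonality properties. ∎

### 2.2. A $3\times5$ building block

Let
$$
A_0=[B_1\ B_2\ B_3]=\left[\begin{array}{cc|c|cc}2&0&1&1&1\\0&1&0&0&0\\0&0&1&0&1\end{array}\right],
$$
with column blocks $J_1=\{1,2\}$, $J_2=\{3\}$ and $J_3=\{4,5\}$. Its nonzero singular values lie in $[1,3]$. In this subsection, the first five columns of $A$ are those of $A_0$, padded with zeros.

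Step $k$ has *type $i$* if $z^k=I_{:,J_i}I_{:,J_i}^\top A^\top r^k$. We record how a plain step of each type maps $r$ to $r'$. Entries that are not mentioned do not change.

For type 1, $B_1B_1^\top=\operatorname{diag}(4,1,0)$ gives
$$
r_1'=\frac{-3r_1r_2^2}{16r_1^2+r_2^2},\qquad r_2'=\frac{12r_1^2r_2}{16r_1^2+r_2^2}. \tag{4}
$$
This step preserves the property $r_1r_2\neq0$, and
$$
\|(r_1',r_2')\|=\frac{3|r_1r_2|}{\sqrt{16r_1^2+r_2^2}}\le\min\left\{3|r_1|,\tfrac34|r_2|\right\}. \tag{5}
$$

For type 2,
$$
r_1'=-r_3'=(r_1-r_3)/2. \tag{6}
$$

For type 3, suppose $r_3\ne0$ and put $\psi=1+2r_1/r_3$. The step projects $(r_1,r_3)$ onto the line through $(-(\psi+1)/2,\psi)$. Hence
$$
\frac{r_3'}{r_3}=\frac{\psi(1+4\psi-\psi^2)}{5\psi^2+2\psi+1},\qquad\text{and}\qquad \psi'=-\frac1\psi\ \text{ if } r_3'\ne0. \tag{7}
$$

A single conjugate step can divide by a small entry of the residual.

**Lemma 2.2.** *Suppose that step $k$ is plain of type 3, step $k+1$ has type 2, and $r=r^k$ satisfies $r_1\ne0$. Then*
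$$
x_5^{k+2}-x_5^k=\frac{r_1^2-r_3^2}{r_1}. \tag{8}
$$
*Suppose also that every column of $A$ lies in $\Pi=\operatorname{span}\{e_1,e_3\}$ or in $\Pi^\perp$, and that all later sketches are coordinate blocks. Then $x_5$ never changes again.*

*Proof.* We have $z^k=r_1e_4+(r_1+r_3)e_5$. Since $r_1\neq0$, the vectors $Az^k$ and $A_{:,3}=e_1+e_3$ span $\Pi$. By Lemma 2.1(iii), $x^{k+2}-x^k=\alpha z^k+\alpha'e_3$ for some scalars $\alpha,\alpha'$, and $r^{k+2}\perp\Pi$. Thus
$$
\alpha r_1e_1+\big(\alpha(r_1+r_3)+\alpha'\big)(e_1+e_3)=r_1e_1+r_3e_3 .
$$
It follows that $\alpha=(r_1-r_3)/r_1$, which gives (8).

Under the additional assumptions, $z^{k+2}$ is supported on columns in $\Pi^\perp$. Step $k+2$ is plain because $v^{k+1}\in\Pi$. By induction, all later directions are supported on those columns, and the residual stays orthogonal to $\Pi$. ∎

We call the two steps of Lemma 2.2 a *jump*. A jump is large when $r_1$ is nonzero and much smaller than $r_3^2$. Plain steps can produce this situation very quickly.

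Call $r$ *prepared* if $r_1r_2r_3\ne0$ and
$$
\delta(r):=\|(r_1,r_2)\|/|r_3|<1/8 .
$$
A *round* is a plain step of type 2 followed by at least two plain steps of type 1. Steps with $z^k=0$ may be inserted before any plain step.

**Lemma 2.3.** *Starting from a prepared residual $r$, perform $j$ rounds and then a jump. The jump changes $x_5$ by at least $3^{-j}2^{2^j}|r_3|$ in absolute value.*

*Proof.* By (6), the step of type 2 maps $(r_1,r_2,r_3)$ to $(h,r_2,-h)$ with $|h|\ge\frac38|r_3|$. By (4), one step of type 1 makes the first entry at most $3r_2^2/(16|h|)$ in absolute value. By (5), after two or more such steps the first two entries have norm at most $9r_2^2/(16|h|)$. Both remain nonzero. The residual $r'$ after the round is therefore prepared, with
$$
4\delta(r')\le(4\delta(r))^2,\qquad |r_3'|\ge|r_3|/3 .
$$
After $j$ rounds, $4\delta\le2^{-2^j}$. By (8), the jump has size at least
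$$
3^{-j}|r_3|\,(1-\delta^2)/\delta\ \ge\ 3^{-j}2^{2^j}|r_3|. \qquad ∎
$$

## 3. Almost sure divergence

Let $A=A_0\oplus I_4\in\mathbb R^{7\times9}$. For $0<\eta<1/2$, define $\mathcal D_\eta$ by the following table.

| letter | sketch $S$ | probability |
|---|---|---|
| $0$ | $e_6$ | $\pi_0=1-\eta^2$ |
| $1$ | $I_{:,J_1}$ | $\pi_1=\eta^2-\eta^3-2\eta^4$ |
| $2$ | $I_{:,J_2}$ | $\pi_2=\eta^3$ |
| $3$ | $I_{:,J_3}$ | $\eta^4$ |
| $G$ | a standard Gaussian vector in $\mathbb R^9$ | $\eta^4$ |

Then $\mathbb E[SS^\top]\succeq\eta^4I$. Since $A$ has rank 7 and $\sigma_{\min}(A)=1$, a Gaussian sketch satisfies
$$
\mathbb E\big[\|S\|^2/\|AS\|^2\big]\le1+\mathbb E[\chi^2_2]\,\mathbb E[1/\chi^2_7]=7/5. \tag{9}
$$
Thus $M$ is finite and (2) applies.

**Theorem 3.1.** *For every $\beta\ge1$ there is $\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, $x^0=0$, and $b\in\mathbb R^7$ with $(b_5,b_6,b_7)\ne0$. Then RCGLS with $A=A_0\oplus I_4$ and distribution $\mathcal D_\eta$ satisfies, almost surely,*
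$$
\max_{i\le k}\|x^i\|\ge\exp(k^\beta)\qquad\text{for all sufficiently large }k .
$$

The idea is that a long series of rounds is only exponentially unlikely, while the jump it produces is doubly exponentially large. We must also show that the residual does not vanish too fast in the meantime.

### 3.1. Proof of Theorem 3.1

We begin with two lemmas. For $y\in\mathbb R^7$, write $\bar y=(y_5,y_6,y_7)$.

**Lemma 3.2.** *There is a constant $L$ such that, almost surely, $r^k\ne0$ for all $k$ and $\|r^k\|\ge e^{-Lk}$ for all large $k$.*

*Proof.* Let $k_1<k_2<\cdots$ be the Gaussian steps. At any other step $\overline{Az^k}=0$, so $\bar v^k$ is a multiple of $\bar v^{k-1}$. Hence $\bar r^k=\bar b$ for $k\le k_1$, and
$$
\bar r^k\in\bar r^{k_i}+\mathbb R\,\bar v^{k_i}\qquad\text{for }k_i<k\le k_{i+1}.
$$

Assume $\bar r^{k_i}\neq0$, and put $\xi=AS_{k_i}$. Almost surely $Az^{k_i}=\langle\xi,r^{k_i}\rangle\xi\ne0$. Thus $v^{k_i}$ is a nonzero multiple of the projection $w$ of $\xi$ onto $(v^{k_i-1})^\perp$.

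Before $S_{k_i}$ is drawn, choose a unit vector $u\in\mathbb R^3$ orthogonal to $\bar r^{k_i}$ and $\bar v^{k_i-1}$. Then $\langle\bar w,u\rangle=\langle\bar\xi,u\rangle$ and $\|\bar w\|\le\|\xi\|$. For $k_i<k\le k_{i+1}$, we obtain
$$
\|\bar r^k\|\ge\|\bar r^{k_i}\|\sin\angle(\bar r^{k_i},\bar w)\ge e^{-Y_i}\|\bar r^{k_i}\|,
\qquad Y_i=\log\frac{\|\xi\|}{|\langle\bar\xi,u\rangle|}\ge0 .
$$

The vector $\bar\xi$ is standard Gaussian and independent of the other entries of $\xi$. So the conditional law of $Y_i$ does not depend on the past, and the $Y_i$ are i.i.d. with finite mean. By induction,
$$
\|r^k\|\ge\|\bar b\|\,e^{-(Y_1+\dots+Y_k)} .
$$
The strong law of large numbers gives the claim for any $L>\mathbb EY_1$. ∎

**Lemma 3.3.** *Let $\xi\sim\mathcal N(0,AA^\top)$. There is $c_0>0$ such that, for every nonzero $r\in e_4^\perp$, the following holds with probability at least $c_0$: the projection $r'$ of $r$ onto $\{\xi,e_4\}^\perp$ is prepared, and $|r_3'|\ge c_0\|r\|$.*

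*Proof.* We may assume $\|r\|=1$. Let $\hat\xi$ be the projection of $\xi$ onto $e_4^\perp$. It has a positive density on that space, and
$$
r'=r-\langle r,\hat\xi\rangle\hat\xi/\|\hat\xi\|^2 .
$$
The prepared vectors in $e_4^\perp$ form a nonempty open set that is invariant under nonzero scaling. We can therefore choose a prepared unit vector $y\in e_4^\perp$ with $0<\langle r,y\rangle<1$.

For $\hat\xi=r-\langle r,y\rangle y$ we get $r'=\langle r,y\rangle y$. By continuity, $r'$ is prepared and $|r_3'|$ is bounded below on a neighborhood of this pair $(r,\hat\xi)$. This proves the claim locally in $r$. Compactness of the unit sphere gives a uniform $c_0$. ∎

*Proof of Theorem 3.1.* Put $\theta=1/(3\beta)$. Consider the words
$$
0^{a_1}1\,0^{a_2}1\cdots0^{a_\ell}1\,0^{a_{\ell+1}}2,\qquad \ell\ge2,\quad a_1,\dots,a_{\ell+1}\ge1,
$$
where $0^a$ denotes $a$ copies of the letter $0$. Each word ends with its only letter 2, so none is a prefix of another. With $\kappa=\pi_0/(1-\pi_0)$, their total probability is
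$$
\sum_{\ell\ge2}(\kappa\pi_1)^\ell\,\kappa\pi_2=\frac{(\kappa\pi_1)^2\,\kappa\pi_2}{1-\kappa\pi_1}.
$$
Here $\kappa\pi_1=1-\eta+O(\eta^2)$ and $\kappa\pi_2=\eta-\eta^3$, so the total tends to 1 as $\eta\to0$. For each sufficiently small $\eta$, we can thus fix a finite set $\mathcal R$ of these words with total probability at least $2^{-\theta}$.

A *trial of order $j$* is a word
$$
0\,0\,G\,0\,0\,2\ \ R_1\cdots R_{j-1}\ \ 0\,1\,0\,1\,0\,3\,2,\qquad R_i\in\mathcal R .
$$
Its length is at most $\Lambda j$, for an integer $\Lambda$ independent of $j$.

We follow the method through a trial, using Lemma 2.1. The first $0$ makes $r_4=0$. The second has $z=0$, so the Gaussian step is plain. That step and the next $0$ replace the current residual $r$ by the vector $r'$ of Lemma 3.3. Every later $0$ in the trial has $z=0$ and makes the following step plain. The rest of the trial therefore consists of $j$ rounds and a jump.

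Call the trial *successful* if the event of Lemma 3.3 occurs. By Lemma 2.3, a successful trial contains a jump of size at least
$$
c_0\,3^{-j}2^{2^j}\|r\|. \tag{10}
$$
Conditionally on the past, a successful trial of order $j$ starts at a given step with probability at least $c_12^{-\theta j}$. The constant $c_1>0$ depends neither on $j$ nor on the step.

Let $K_j=\lceil2^{2\theta j}\rceil$. The steps $K_j,\dots,2K_j-1$ contain $\lfloor K_j/(\Lambda j)\rfloor$ disjoint windows of length $\Lambda j$. For large $j$, the probability that none of them starts with a successful trial is at most $\exp(-c_22^{\theta j}/j)$, for some $c_2>0$. These bounds are summable. By the Borel–Cantelli lemma, almost surely there is such a trial for every large $j$.

In (10) we then have $\|r\|\ge e^{-2LK_j}$ by Lemma 3.2, and $K_j=O(2^{2j/3})$. One endpoint of the jump has norm at least half its size. Therefore
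$$
\max_{i\le2K_j}\log\|x^i\|\ge2^{j-1}\qquad\text{for all large } j .
$$
If $2K_j\le k<2K_{j+1}$, then $k^\beta=O(2^{2j/3})$, which is at most $2^{j-1}$ for large $j$. ∎

## 4. Growth under standard sampling strategies

### 4.1. Partition sampling

Given a partition of the columns, partition sampling draws $S=I_{:,J}$ with probability $\|A_{:,J}\|_F^2/\|A\|_F^2$. Let
$$
A_1=\left[\begin{array}{cc|c|cc|c|c}2&0&1&1&1&0&0\\0&1&0&0&0&20&20\\0&0&1&0&1&0&0\\0&0&0&0&0&20&0\end{array}\right],\qquad
\hat b=\begin{bmatrix}0\\0\\1\\-1\end{bmatrix}.
$$
Let $A=A_1\oplus\dots\oplus A_1\in\mathbb R^{4N\times7N}$, and let $b$ consist of $N$ copies of $\hat b$. We use the indicated partition into $5N$ blocks. The nonzero singular values of $A$ lie in $[1,33]$, so $\|A^\dagger b\|\le\sqrt{2N}$.

**Theorem 4.1.** *There are absolute constants $c,T_0>0$ such that, for all integers $T_0\le T\le N$, RCGLS with partition sampling on this problem and $x^0=0$ satisfies*
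$$
\mathbb P\big(\|x^k\|\ge2^{T/10}\ \text{ for all }k\ge6NT\big)\ge1-e^{-cT}.
$$

Each step chooses a copy of $A_1$ uniformly. Independently, it chooses a block type $1,\dots,5$ with probabilities $(5,2,3,800,400)/1210$.

For a sequence of types $\omega_1\omega_2\cdots$, let $\nu_s$ count the occurrences of the pair $45$ in $\omega_1\cdots\omega_s$. Let $m_s$ count the letters $1,2,3$ in the same word. We call the sequence *regular up to $u$* if
$$
\nu_s\ge s/5\quad\text{and}\quad m_s\le s/100\qquad\text{for }2\le s\le u .
$$

**Lemma 4.2.** *Let $u\ge100$. Suppose that $\omega$ is regular up to $u$ and that $\omega_{u+1}\omega_{u+2}\omega_{u+3}=421$. Apply plain steps of types $\omega_1,\dots,\omega_{u+3}$ to the residual $\hat b$. The resulting residual satisfies*
$$
0<|r_1|\le2^{-u/10},\qquad |r_3|\ge\tfrac14\,2^{-u/50}.
$$

*Proof.* First consider $(r_2,r_4)$. Type 1 multiplies $r_2$ by a number in $[0,3/4]$. Type 4 sets $r_2'=-r_4'=(r_2-r_4)/2$, and type 5 sets $r_2'=0$. Types 2 and 3 change neither entry. Hence $r_2\ge0>r_4$ at all times, and $r_2>0$ after a step of type 4.

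The norm of $(r_2,r_4)$ starts at 1 and never increases. Each pair $45$ multiplies it by at most $2^{-1/2}$. It is therefore at most $2^{-s/10}$ after $s$ steps, for $2\le s\le u$.

Next we show by induction on $s\le u$ that, after $s$ steps,
$$
\tfrac12\le|\psi|\le2,\qquad |r_3|\ge4^{-m_s}\ge2^{-s/50}.
$$
Initially $\psi=r_3=1$, and types 4 and 5 change neither quantity.

- For type 2, (6) gives $\psi'=-1$ and $r_3'/r_3=(3-\psi)/4\ge1/4$.
- For type 3, (7) shows that $r_3'/r_3\ge1/4$ is equivalent to $-4\psi^3+11\psi^2+2\psi-1\ge0$. On $[\frac12,2]$ this holds because $4\psi\le11$ and $2\psi\ge1$. On $[-2,-\frac12]$ it holds because $11\psi^2\ge2|\psi|+1$. Then $|\psi'|=1/|\psi|$.
- Type 1 can occur at step $s$ only if $s\ge100$. Before that step, $r_2/|r_3|\le2^{-2(s-1)/25}<1/3$. The step leaves $r_3$ unchanged, and (5) gives $|\psi'-1|\le\frac32r_2/|r_3|<\frac12$.

After the further steps of types 4 and 2, we have $0<r_2\le2^{-u/10}$ and $|r_1|=|r_3|\ge\frac142^{-u/50}$. Applying (4) and (5) to the last step completes the proof. ∎

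*Proof of Theorem 4.1.* By induction, $p^k$ is supported in the copy chosen at step $k$. A step is thus plain whenever the preceding step chose another copy.

We generate the sampling as follows. The first copy is chosen uniformly. Independently, each copy $a$ has its own i.i.d. sequence $(\omega^a_s,\lambda^a_s)_{s\ge1}$. Here $\omega_s^a$ is the type used at the $s$-th visit to $a$, and the independent uniform label $\lambda_s^a$ is the copy chosen at the next step.

Let $F_{a,t}$ be the event that

- $\lambda^a_s\ne a$ for $s<t$, and $\lambda^a_t=a$;
- $\omega^a$ is regular up to $t-4$, and $\omega^a_{t-3}\cdots\omega^a_{t+1}=42132$.

*Size of the jump.* On $F_{a,t}$, the first $t$ visits to $a$ are plain, and visits $t$ and $t+1$ form a jump. For $t\ge104$, Lemmas 2.2 and 4.2 show that its size is at least $2^{3(t-4)/50-4}-1$. Each earlier visit changes the fifth coordinate of this copy by at most $\|B_3^\dagger\|\,\|\hat b\|<3$. After the jump, that coordinate has absolute value at least
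$$
2^{3(t-4)/50-4}-3t\ge2^{t/20} \tag{11}
$$
if $t$ is large. By Lemma 2.2, it keeps this value forever.

*Probability of a jump.* By the strong law of large numbers,
$$
\frac{\nu_s}s\to\frac{800\cdot400}{1210^2}>\frac15,\qquad \frac{m_s}s\to\frac1{121}<\frac1{100}.
$$
Hence there is an integer $h\ge1$ such that, with positive probability, $\nu_s\ge s/5-h$ and $m_s\le s/100+h$ for all $s$. Prefixing such a sequence with $50h$ pairs $45$ makes it regular up to every $u$. So a random sequence is regular up to every $u$ with some probability $\pi_*>0$.

For $2T\le t\le3T\le3N$, it follows that
$$
\mathbb P(F_{a,t})\ge\frac1N\Big(1-\frac1N\Big)^{3N}\pi_*\,605^{-5}\ge\frac{c'}{N},
$$
where $c'>0$ is an absolute constant. These events are disjoint for fixed $a$ and independent across copies. The probability that none of them occurs is at most $(1-c'T/N)^N\le e^{-c'T}$.

*Time of the jump.* Call $(a,t)$ *late* if $\lambda^a_t=a$ and the $t$-th visit to $a$ is not among the first $5NT$ steps. The time of that visit is independent of $\lambda_t^a$. For $t\le3T$, the Chernoff bound gives
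$$
\mathbb P\big((a,t)\text{ is late}\big)\le\frac1N\,\mathbb P\big(\operatorname{Bin}(5NT,1/N)<3T\big)\le\frac{e^{-2T/5}}N .
$$

Thus, except with probability at most $e^{-c'T}+(T+1)e^{-2T/5}$, some $F_{a,t}$ with $2T\le t\le3T$ occurs and its jump is complete within $6NT$ steps. The theorem follows from (11). ∎

### 4.2. Uniform sampling

The experiments in [12] use $S=I_{:,J}$, where $J$ is uniform among the subsets of size $q$.

**Theorem 4.3.** *Let $2\le q\le m$, $A=A_0\oplus I_m$, $b_1b_2b_3\ne0$ and $x^0=0$. Run RCGLS with uniform sampling of block size $q$. There are constants $c,C>0$, depending on $m$, $q$ and $b$, such that:*

*(i) for each $\alpha>0$, we have $\mathbb E\|x^k\|^\alpha\ge\exp(c\alpha2^{k/6})$ for all large $k$;*

*(ii) $\mathbb P(\liminf_k\|x^k\|>t)\ge(\log t)^{-C}$ for all large $t$.*

*Conversely, if $A$, $b$ and $x^0$ are any rational data and $\mathcal D$ is supported on finitely many rational matrices, then there is a constant $C'$ such that $\|x^k\|\le\exp((C')^k)$ on every run, for all $k\ge1$.*

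*Proof.* Fix $J_0\subset\{6,\dots,m+5\}$ with $|J_0|=q$, and let the letter $0$ denote this set. For $i=1,2,3$, let the letter $i$ denote $J_i$ completed to size $q$ by elements of $J_0$.

An initial $0$ annihilates the residual entries belonging to the columns in $J_0$, and the next step is plain by orthogonality. As long as only these four sets are drawn, those entries remain zero. The letter $i$ then gives a step of type $i$, and each further $0$ has $z=0$.

By (5), some number $\ell$ of plain steps of type 1 makes the residual prepared, without changing $r_3=b_3$. Consider the initial word
$$
0\,(10)^{\ell}\,(201010)^j\,32 .
$$
It has length $k_j=2\ell+6j+3$ and probability $\binom{m+5}{q}^{-k_j}$. On this event, $x_5=0$ before the final jump. Lemmas 2.2 and 2.3 give
$$
|x_5^k|\ge3^{-j}2^{2^j}|b_3|\qquad\text{for all }k\ge k_j .
$$
For (i), take the largest $j$ with $k_j\le k$. For (ii), take the smallest $j$ for which this bound exceeds $t$, and note that $j=O(\log\log t)$.

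For the converse, define the height of a reduced fraction $a/a'$ as $\max\{|a|,|a'|\}$. One arithmetic operation on numbers of height at most $H$ gives height at most $2H^2$. Each step of (3) uses a bounded number of operations on the current state and the fixed data. Hence $\log(2H)$ grows by at most a constant factor per step. ∎

### 4.3. Single coordinates

Lemma 2.3 needs blocks with two columns. For $q=1$, a different mechanism gives exponential growth of the second moment.

**Proposition 4.4.** *Let*
$$
A=\begin{bmatrix}1&0&3&1\\0&1&5&3\\0&0&4&0\end{bmatrix},\qquad b=e_3,\qquad x^0=0 .
$$
*With uniform sampling of single coordinates, there is $c>0$ such that $\mathbb E\|x^k\|^2\ge c\,(9/4)^k$ for all $k\ge4$.*

*Proof.* Put $s_k=3^k+3^{-k}$ and $h=8/3$. Then $s_{k-1}s_{k+1}=s_k^2+h^2$, and $A_{:,3}$ is parallel to $(s_0,s_1,h)$. Consider the initial word $3\,(12)^j\,4$ of coordinates, with $j\ge1$.

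Suppose that a step uses a coordinate $i\in\{1,2\}$ and has $z\ne0$. Up to scaling, it replaces the entry $v_i$ of $v$ by $-(\|v\|^2-v_i^2)/v_i$ and keeps the other entries. Since $r^1=e_3-\frac2{25}(3,5,4)^\top$, step 1 has $z\neq0$.

By induction and Lemma 2.1(iii), the vectors $v^1,v^2,v^3,\dots$ are parallel to
$$
(-s_2,s_1,h),\quad(-s_2,-s_3,h),\quad(s_4,-s_3,h),\quad\dots,
$$
and, for $1\le k\le2j$,
$$
r^{k+1}=\zeta_k\Big(e_3\pm\frac h{s_k}e_{i'}\Big),\qquad
\zeta_k=\prod_{l=1}^k\frac{s_l^2}{s_l^2+h^2}=\frac{s_1s_k}{s_0s_{k+1}}\ge\frac59 .
$$
Here $i'\in\{1,2\}$ is the coordinate not used at step $k$. In particular, the next step again has $z\ne0$, so the induction continues.

Let $a=A_{:,4}=(1,3,0)^\top$. Then $|\langle r^{2j+1},a\rangle|\ge\frac{20}{27}\,9^{-j}$, and
$$
\operatorname{dist}(a,\mathbb Rv^{2j})^2\le\big\|a-9^{-j}(s_{2j},s_{2j+1},(-1)^jh)^\top\big\|^2\le9^{1-2j}.
$$
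By (3),
$$
|x_4^{2j+2}|=\frac{|\langle r^{2j+1},a\rangle|}{\operatorname{dist}(a,\mathbb Rv^{2j})^2}\ge\frac{9^j}{13}.
$$
Drawing coordinate 4 again leaves $x$ unchanged. So for every $k\ge4$ we have $\|x^k\|\ge3^{k-3}/13$ with probability at least $4^{-k}$. ∎

**Remark 4.5.** Normalizing the columns in Proposition 4.4 leaves the residuals unchanged and only rescales the entries of $x^k$. For the normalized matrix, the conclusion therefore holds under the classical RCD sampling of [8] and [12, Remark 2.1].

## 5. A restart test that restores convergence

Fix $\Gamma\ge0$, and add the following test to (3):
$$
\text{if }\ \|p^k\|>\Gamma\|Ap^k\|,\ \text{ replace }p^k\text{ by }z^k. \tag{12}
$$
For $\Gamma=0$ this gives GRCD. For $\Gamma\ge1/\sigma_{\min}(A)$, the test never applies when $A$ has full column rank or when $S=I$.

**Proposition 5.1.** *Suppose that $A\ne0$, $\mathbb E[SS^\top]\succ0$, $M$ is finite, and $K^2:=\Gamma^2+\mathbb E\|S(AS)^\dagger\|^2<\infty$. Then RCGLS with the test (12) satisfies (2), and*
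$$
\bigg(\mathbb E\Big[\Big(\sum_{i\ge k}\|x^{i+1}-x^i\|\Big)^2\Big]\bigg)^{1/2}\le\frac{K\rho^{k/2}}{1-\sqrt\rho}\,\|A(x^0-x^*)\| .
$$
*In particular, $x^k$ converges to a solution of (1), almost surely and in mean square.*

*Proof.* The relation $r^{k+1}\perp v^k$ holds whether or not the test applies. By the proof of Lemma 2.1(i), each step reduces the residual at least as much as the plain step with the same sketch. By [12, Remark 2.6], a plain step multiplies $\|A(x^k-x^*)\|^2$ by at most $\rho$ in conditional expectation. This gives (2).

Since $z^k=S_k(AS_k)^\dagger Az^k$, the direction actually used satisfies
$$
\|p^k\|\le\max\{\Gamma,\|S_k(AS_k)^\dagger\|\}\,\|Ap^k\| .
$$
Exact line search gives $\|A(x^{k+1}-x^k)\|\le\|A(x^k-x^*)\|$. As $S_k$ is independent of $x^k$, we obtain
$$
\mathbb E\|x^{k+1}-x^k\|^2\le K^2\rho^k\|A(x^0-x^*)\|^2 .
$$
Minkowski's inequality gives the stated bound. The limit solves (1) by (2). ∎

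**Remark 5.2.** The assumptions hold in all our examples. The distributions in Section 4 have finite support, and (9) covers Section 3. Thus GRCD converges on each of these problems with the same sampling. In Theorem 4.1, GRCD acts separately on each copy, so its iterates satisfy $\mathbb E\sup_k\|x^k\|^2=O(N)$, whereas those of RCGLS reach $2^{N/10}$ with high probability.

## 6. Concluding remarks

The seminorm in the convergence theorem of [12] is essential. Under the assumptions of that theorem, the RCGLS iterates can be almost surely unbounded. Under partition sampling they can be exponentially large in the dimension on typical runs. The test (12) removes both effects and keeps the bound (2).

Our proof of almost sure divergence uses Gaussian sketches to prevent finite termination and to prepare new jumps. For finitely supported distributions we have proved growth with high probability and growth of moments, but not almost sure divergence on a fixed matrix. Whether that can occur remains open.
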